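# Asymptotic Retrieval Probabilities under Asynchronous Dynamics in Sparse Binary Networks with Multiple Coding Levels

Claude

*Autonomous unpublished manuscript*

**We study retrieval from a noisy cue in the binary network of Amit and Huang (2010), with multiple coding levels, linear inhibition, and random connectivity. Their retrieval formula treats the fields as independent and replaces the asynchronous dynamics by a synchronous one. We remove both approximations as the number of neurons $N$ grows. Coding levels and the depression probability are of order $f$, where $f$ is at least of order $\log N/N$ and is $o(1/\log^3N)$. The threshold is on the scale of the largest nonselective field and lets few nonselective neurons fire. We first prove that a product formula for the stability of a pattern is asymptotically exact. If the signal in the cue exceeds an explicit critical value by a fixed factor, the asynchronous dynamics reaches the pattern in $O(\log N)$ sweeps with asymptotically this same probability. If the signal falls short by a fixed factor and $f=O(N^{-1/2})$, the network falls silent. For such $f$ we obtain the lifetime at each coding level and noise level, including the constant in the $N^2/\log^2N$ capacity. When patterns have $N^{a+o(1)}$ selective neurons with $a>0$, noise below an explicit level has asymptotically no effect at any age, and the forgetting curve is a Gumbel law.**

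## 1 Introduction

In the model of Amit and Fusi (1994), binary synapses are modified at random by a stream of binary patterns, and old patterns are gradually overwritten. A signal-to-noise calculation gives a capacity of order $N^2/\log^2N$ when the coding level is of order $\log N/N$. Romani, Amit, and Amit (2008) related this calculation to the neural dynamics through a choice of threshold. Amit and Huang (2010) allowed the coding level to vary, added inhibition, and showed that the field of one neuron is a binomial mixture. From this they derived a formula for the retrieval probability at each age.

That formula is an approximation. It multiplies the probabilities for different neurons as though they were independent, and it refers to a modified synchronous dynamics, since the asynchronous one was considered too hard to analyze. It matches simulations well for clean cues. For noisy cues it does not: with 10% noise, the simulated network does almost as well as with none, and better than predicted.

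Huang and Amit (2011) extended the approximation to synapses with several states. Dubreuil, Amit, and Brunel (2014) computed large-$N$ capacities at coding levels of order $\log N/N$, using fixed points as the criterion and treating synapses as independent. Helson (2020) proved lower bounds on memory lifetime without that assumption, for a threshold test on a single neuron. For sparse networks that do not forget, Gripon, Heusel, Löwe, and Vermet (2016) proved sharp results on stability and on error correction in one step. None of these determines the probability that the recurrent dynamics of the present model converges to a pattern.

Theorem 1 gives this probability for sparse coding and thresholds that keep false activations rare. If the cue's signal is above a critical value by a fixed factor, the pattern is retrieved essentially whenever it is a fixed point. This holds even at ages where it is about to lose stability and many errors occur on the way. For $f=O(N^{-1/2})$, a signal below the critical value by a fixed factor leads to silence. One consequence accounts for the discrepancy above. With one coding level, patterns of size $N^{a+o(1)}$ with $a>0$, and the threshold and noise model of Amit and Huang, any noise level below $\sqrt a/(1+\sqrt a)$ is asymptotically harmless.

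Several ideas come from work on the Hopfield model. Poisson approximation of the number of unstable neurons appears in McEliece, Posner, Rodemich, and Venkatesh (1987). Contraction through bounds that are uniform over error sets is due to Komlós and Paturi (1988), and Burshtein (1994) also studied convergence in several steps. Here such bounds cannot be used over the whole network, because a small piece of a recent pattern can outweigh the trace of an old one. We use them only within the pattern and the cue. The other neurons are removed one at a time, as in the cavity method (Mézard, Parisi, & Virasoro, 1987).

Section 2 describes the network. Section 3 states the assumptions and derives the joint law of the fields. Section 4 contains the main theorem and its consequences for capacity, and section 5 lists what remains open. The longer proofs are in the appendix.

## 2 Basic Network Setup

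**2.1 Hebbian Learning.** A pattern $\xi^{(t)}\in\{0,1\}^N$ is presented at each step $t\in\mathbb Z$. Suppose $\xi_j^{(t)}=1$. If $\xi_i^{(t)}=1$, the synapse $J_{ij}$ is *reset* to 1 with probability $q_+$. If $\xi_i^{(t)}=0$, it is reset to 0 with probability $q_-$. Resets use independent coins, and no other changes occur. Thus $J_{ij}^{(p)}$ is the value given by the last reset up to step $p$, and the synapses are stationary.

Connections $\chi_{ij}$ are independent Bernoulli variables with fixed mean $c\in(0,1]$. The weights are $W_{ij}=\chi_{ij}J_{ij}^{(p)}$, with $W_{ii}=0$. We test the pattern $\xi^{(1)}$, whose age is $p\ge1$. Let $A$ be its set of selective neurons and $m=|A|$. Probabilities are conditional on $A$ unless stated otherwise.

**2.2 Dynamics and Retrieval.** A state is a set $S$ of active neurons. When neuron $i$ is updated, it is set active if
$$H_i(S):=\sum_{j\in S}W_{ij}>\tau(|S|),\qquad \tau(s)=\Theta+\eta s,$$
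and inactive otherwise. Here $\Theta$ is the threshold, $\eta$ is the inhibition, and we also call $\tau$ the threshold. Each neuron is updated at the times of its own Poisson clock of rate 1. This is the usual random asynchronous scheme, with time $u$ measured in sweeps.

The process $S_u$ starts from a cue $S_0$, chosen independently of the weights given $A$. We treat $S_0$ as fixed and put $m_+=|S_0\cap A|$. The pattern is *stable* if no update changes the state $A$. It is *retrieved* if $S_u=A$ for all large $u$. Retrieval requires stability.

## 3 Stimuli Distribution and Learning Dynamics

The coding levels $F^{(t)}=fV^{(t)}$ are independent. The law $\nu$ of $V$ is fixed and has mean 1 and compact support in $(0,\infty)$, with largest point $v_+$. Given $F^{(t)}$, the coordinates of $\xi^{(t)}$ are independent Bernoulli$(F^{(t)})$. We fix $q_+\in(0,1]$, take $q_-=\kappa f$ with $\kappa>0$ fixed, and write $n=Nf$. Throughout we assume

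**(A1)** $\liminf n/\log N>0$, $\;f\log^3N\to0$, and $\log n/\log N\to a\in[0,1]$.

**(A2)** $m\asymp n$, $\;m_+\asymp n$, and $|S_0|=O(n)$.

The age, pattern, and cue may otherwise depend on $N$ in any way. Estimates are therefore uniform in them, and proofs may pass to subsequences. The letter $C$ denotes a positive constant that may change between occurrences. "With high probability" means with probability tending to 1.

**3.1 Field Means and Variances.** Following Amit and Huang (2010), put
$$\alpha=q_+\mathsf EF^2,\quad \beta=q_-\mathsf E[F(1-F)],\quad \lambda=1-\alpha-\beta,\quad \pi_1=1-\pi_0=\frac{\alpha}{\alpha+\beta}.$$
Then $1-\lambda\asymp f^2$, and $\pi_1$ has a limit in $(0,1)$. Let
$$w=c\pi_1,\qquad \Delta_p=c\pi_0q_+\lambda^{p-1}.$$
For $i\ne j$, their equation 3.6 gives $\mathsf EW_{ij}=w+\Delta_p$ if $i,j\in A$. In all other cases $w-Cf\le\mathsf EW_{ij}\le w$. We call $\Delta_p$ the signal. Their proposition 1 gives the stationary covariance of two synapses onto one neuron:
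$$\gamma=\frac{\pi_0^2q_+^2\mathsf EF^3+\pi_1^2q_-^2\mathsf E[F^2(1-F)]}{2(\alpha+\beta)-q_+^2\mathsf EF^3-q_-^2\mathsf E[F^2(1-F)]}\asymp f.$$
Define
$$R(s)^2=w(1-w)s+c^2\gamma s^2,\qquad Y=R(n)\sqrt{\log N},\qquad H_i^\circ(S)=H_i(S)-\mathsf EH_i(S).$$
Note that $Y^2\asymp n(1+nf)\log N$, so $Y=O(n)$.

Write $F$ for the sequence of coding levels and $\xi_i$ for the history of neuron $i$. Let $U_{ij}=\mathsf P(J^{(p)}_{ij}=1\mid F,\xi_i)$ and $U'_{ij}=\mathsf P(J^{(p)}_{ij}=1\mid F,\xi_j)$.

**Proposition 1.** *Each of $U_{ij}$ and $U'_{ij}$ deviates from its mean by more than $y$ with probability at most $2e^{-y^2/(Cf)}$. For every fixed nonempty set $S$,*
$$\mathsf P(|H_i^\circ(S)|>y)\le C\exp\{-y^2/(CR(|S|)^2)\}.$$

**Proof.** See the appendix.

**3.2 Selection of the Threshold.** Let $\phi(s)=\tau(s)-ws$ be the gap between the threshold and the stationary mean field. We assume that it has the scale of the largest nonselective fluctuation:

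**(A3)** $\Theta\ge0$, $\;\eta\ge w$, $\;\limsup\eta<1$, and $\phi(n)\asymp Y$.

Let $\mathrm{KL}(x,w)$ be the Bernoulli relative entropy, set to $\infty$ for $x>1$, and put
$$\Gamma(s)=\begin{cases}\phi(s)^2/(2R(s)^2)&\text{if }a>0,\\ s\,\mathrm{KL}(\tau(s)/s,w)&\text{if }a=0.\end{cases}$$
The threshold is *safe up to size $s_*$* if, for some fixed $\epsilon_0>0$,
$$\Gamma(s)\ge(1-a/2+\epsilon_0)\log N\qquad\text{for all }0<s\le(1+\epsilon_0)s_*.\tag{3.1}$$
Informally, the number of nonselective neurons above threshold must be smaller than $\sqrt n$ by a power of $N$. For $a>0$ this allows polynomially many false activations.

Amit and Huang fix $\delta\in(0,1)$ and let $C_{\delta,N}\sim\sqrt{2\log N}$ be the normal quantile of order $(1-\delta)^{1/N}$. With $n_*=v_+n$, their choice is
$$\eta=w+C_{\delta,N}c\sqrt\gamma,\qquad \phi(n_*)=C_{\delta,N}\big(R(n_*)^2+C_{\delta,N}^2c^2\gamma n_*\big)^{1/2}.\tag{3.2}$$
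It satisfies (A3). Since $R(s)-c\sqrt\gamma\,s$ increases, $\phi(s)\ge C_{\delta,N}R(s)$ for $s\le n_*$. Hence threshold 3.2 is safe up to size $n_*$ whenever $a>0$.

**3.3 Joint Distribution of the Fields.** Different fields are dependent, through the shared presynaptic activity and the shared coding levels. This dependence is negligible even far in the tails. Let $\bar\Phi$ be the standard normal tail.

**Proposition 2.** *Fix $k$ and $K$. Let $|S|=s\asymp n$, and let $i_1,\dots,i_k$ be distinct neurons. Suppose either that all of them are nonselective and $w'=w$, or that all are selective, $S=A$, $n\Delta_p=O(Y)$, and $w'=w+\Delta_p$ is bounded away from 1.*

1. *If $a=0$, every event determined by the weights $W_{i_rj}$, $r\le k$, $j\in S\setminus\{i_1,\dots,i_k\}$, has probability $(1+o(1))P'+O(N^{-K})$. Here $P'$ is its probability for independent Bernoulli$(w')$ weights.*
2. *If $a>0$, then for either sign and uniformly in $|x|\le K\sqrt{\log N}$,*
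$$\mathsf P\big(\pm(H_{i_r}(S)-w's)>xR(s)\text{ for all }r\big)=(1+o(1))\bar\Phi(x)^k.$$

**Proof.** See the appendix.

## 4 Refined Capacity Analysis

**4.1 Stability of a Pattern.** Define
$$z_p=\frac{m\Delta_p-\phi(m)}{\sqrt{m(w+\Delta_p)(1-w-\Delta_p)+c^2\gamma m^2}},\qquad
\psi=\begin{cases}\bar\Phi(\phi(m)/R(m))&\text{if }a>0,\\ \mathsf P(\mathrm{Bin}(m,w)>\tau(m))&\text{if }a=0.\end{cases}$$

**Proposition 3.** *Assume (A1)–(A3) and $\limsup\tau(m)/m<1$, which is automatic if $n/\log N\to\infty$. At every age,*
$$\mathsf P(A\text{ is stable})=\exp\{-m\bar\Phi(z_p)-N\psi\}+o(1).\tag{4.1}$$
*If $a>0$ and $h=o(R(n)/\sqrt{\log N})$, the same formula gives the probability that every field $H_i(A)$ is on the correct side of $\tau(m)$ by more than $h$.*

**Proof.** Let $\mathcal S$ be the event that no selective neuron fails. Suppose first that $n\Delta_p=O(Y)$ and $w+\Delta_p$ is bounded away from 1, and that $m\bar\Phi(z_p)\to\Lambda\in(0,\infty)$. Then any $k$ given selective neurons all fail with probability $(1+o(1))\bar\Phi(z_p)^k$. For $a>0$ this is proposition 2, because the denominator of $z_p$ is $R(m)(1+o(1/\log N))$. For $a=0$ it follows from proposition 2 and estimate A.2 for binomial sums, since omitting $k$ weights changes a field by at most $k$.

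The factorial moments of the number of failures thus tend to $\Lambda^k$, so $\mathsf P(\mathcal S)\to e^{-\Lambda}$. The cases $\Lambda=0$ and $\Lambda=\infty$ follow by monotonicity in $\tau(m)$. If instead $n\Delta_p/Y\to\infty$ or $w+\Delta_p\to1$, then $m\Delta_p-\phi(m)\gg R(m)\sqrt{\log m}$. In that case $m\bar\Phi(z_p)\to0$, and $\mathsf P(\mathcal S)\to1$ by proposition 1.

Now condition on $F$, the histories of the neurons in $A$, and the weights within $A$. This determines $\mathcal S$. The nonselective fields become independent and identically distributed, and each exceeds $\tau(m)$ with some probability $\hat\psi$. Proposition 2 gives $\mathsf E\hat\psi^k=(1+o(1))\psi^k+O(N^{-3})$ for $k=1,2$. Therefore
$$\mathsf E(N\hat\psi-N\psi)^2=o\big(1+(N\psi)^2\big),$$
and $(1-\hat\psi)^{N-m}-e^{-N\psi}\to0$ in probability. This proves equation 4.1.

For the last claim, repeat the argument with the two thresholds $\tau(m)\pm h$. The relevant normal tails change by factors $1+o(1)$. ∎

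The case $k=1$ of this proof shows that the product of the exact single-neuron probabilities has the same asymptotic value. This justifies the independence assumption of Amit and Huang for perfect retrieval of a clean cue. Their factor $1-\delta$ must in general be replaced by $e^{-N\psi}$.

**4.2 Retrieval with Input Noise.** The cue induces a mean field of about $w|S_0|+\Delta_pm_+$ on a selective neuron. This equals the threshold when the signal is
$$\Delta^{\rm cue}=\frac{\phi(|S_0|)}{m_+}.$$

**Theorem 1.** *Assume (A1)–(A3), and let the threshold be safe up to size $\max(m,|S_0|)$. Fix $\epsilon>0$.*

1. *If $\Delta_p\ge(1+\epsilon)\Delta^{\rm cue}$, then*
$$\mathsf P(A\text{ is retrieved from }S_0)=\exp\{-m\bar\Phi(z_p)-N\psi\}+o(1).\tag{4.2}$$
*The same formula holds for retrieval by time $C\log N$. If $a=0$, the probability tends to 1. If $a>0$, there is $b>0$ such that, with high probability and whether or not $A$ is stable,*
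$$|S_u\triangle A|\le3nN^{-b}\qquad\text{for all }2\log N\le u\le N^{b/8}.$$
2. *If $\Delta_p\le(1-\epsilon)\Delta^{\rm cue}$ and $\liminf\Theta/Y>0$, then with high probability $S_u=\emptyset$ for all $u\ge C\log N$. The condition on $\Theta$ holds automatically when $f=O(N^{-1/2})$.*

**Proof.** See the appendix.

The proof compares the dynamics with a reference path on which every update is correct. That path is independent of the weights, so section 3 applies to it. The actual path does depend on the weights, and the next proposition controls the difference.

Let $B=A\cup S_0$, and fix $\zeta>0$ and $b\in(0,a)$. Call $D\subset B$ *small* if $|D|\le4nN^{-b}$. Let $\mathcal F_D$ be generated by $F$ and the histories $\xi_j$, $j\in D$.

**Proposition 4.** *Let $a>0$. There are events $\Omega_D\in\mathcal F_D$, holding simultaneously with high probability, such that on $\Omega_D$, for nonempty small $D$ and $i\notin D$,*
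$$\mathsf P(|H_i^\circ(D)|>\zeta Y\mid\mathcal F_D)\le2e^{-n/(C|D|)}.\tag{4.3}$$
*Moreover, with high probability, for every small $D$ at most $2|D|N^{-b/2}$ neurons satisfy $|H_i^\circ(D)|>2\zeta Y$.*

**Proof.** See the appendix.

**4.3 The Forgetting Curve.** By proposition 3, stability is lost when the signal is near
$$\Delta^{\rm fix}=\frac{\phi(m)+R(m)\sqrt{2\log m}}{m}.$$

**Corollary 1.** *Under the assumptions of theorem 1, suppose $a>0$ and $\limsup\Delta^{\rm cue}/\Delta^{\rm fix}<1$. Then equation 4.2 holds uniformly over all ages. Let $m\bar\Phi(z_*)=1$ and $z_0=\phi(m)/R(m)$, and let $p_m$ solve $m\Delta_{p_m}=(z_0+z_*)R(m)$. For fixed $x\in\mathbb R$, the retrieval probability at age*
$$p=\Big\lfloor p_m+\frac{x}{(1-\lambda)z_*(z_0+z_*)}\Big\rfloor$$
*is $e^{-N\psi}\exp(-e^x)+o(1)$.*

**Proof.** Choose $\epsilon$ with $(1+\epsilon)\Delta^{\rm cue}\le(1-\epsilon)\Delta^{\rm fix}$. At each age, either part 1 of the theorem applies or $\Delta_p\le(1-\epsilon)\Delta^{\rm fix}$. In the latter case $m\bar\Phi(z_p)\to\infty$, and both sides of equation 4.2 vanish by proposition 3. At the displayed age, $z_p=z_*-(x+o(1))/z_*$, so $m\bar\Phi(z_p)\to e^x$. ∎

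In the noise model of Amit and Huang, each selective neuron is turned off with a fixed probability $\epsilon_+<1$. Each nonselective neuron is turned on with probability $\epsilon_+f/(1-f)$. At coding level $vf$, the typical sizes are
$$m=vn,\qquad m_+=(1-\epsilon_+)vn,\qquad |S_0|=m_++\epsilon_+n.\tag{4.4}$$
For one coding level and threshold 3.2,
$$\frac{\Delta^{\rm cue}}{\Delta^{\rm fix}}\to\frac1{(1-\epsilon_+)(1+\sqrt a)}.$$
So if $a>0$ and $\epsilon_+<\sqrt a/(1+\sqrt a)$, the noisy and clean forgetting curves agree asymptotically. This is the effect seen, for a mixture of levels, in their Figure 6.

**4.4 Capacity.** Let $P^{(p)}(v)$ be the retrieval probability at coding level $vf$, averaged over the pattern and the noise. The sum over all ages diverges, since a pattern can be stable by chance. We therefore stop at age $3\log N/(1-\lambda)$, by which every synapse has been reset with high probability:
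$$\mathcal C=\sum_{p\le3\log N/(1-\lambda)}\int P^{(p)}(v)\,\nu(dv).$$
Evaluate $\psi$, $\Delta^{\rm cue}$, and $\Delta^{\rm fix}$ at the sizes 4.4. With $\log_+=\max(\log,0)$, set
$$p^*(v)=\frac1{1-\lambda}\log_+\frac{c\pi_0q_+}{\max(\Delta^{\rm cue},\Delta^{\rm fix})}.$$

**Corollary 2.** *Assume (A1), (A3), and safety up to size $v_+n$. Suppose that $f=O(N^{-1/2})$, or that $\liminf\Theta/Y>0$, or that $\limsup\Delta^{\rm cue}/\Delta^{\rm fix}<1$ at every level. For fixed $x>0$ and $v$ in the support of $\nu$, uniformly in $p$,*
$$P^{(p)}(v)=\begin{cases}e^{-N\psi}+o(1)&\text{if }p\le p^*(v)-x/(1-\lambda),\\ o(1)&\text{if }p\ge p^*(v)+x/(1-\lambda).\end{cases}$$
*Furthermore,*
$$\mathcal C=\int e^{-N\psi}p^*(v)\,\nu(dv)+o\big(f^{-2}\log(2+n/Y)\big).$$

**Proof.** With high probability the actual sizes are within $n^{2/3}$ of 4.4. Such changes alter $e^{-N\psi}$ by $o(1)$; for $a=0$, safety gives $N\psi\to0$.

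In the first range of ages, $\Delta_p$ exceeds both critical signals by a fixed factor. Part 1 of the theorem applies, and $m\bar\Phi(z_p)\to0$. In the second range, $\Delta_p$ is below the larger critical signal by a fixed factor. If that signal is $\Delta^{\rm cue}$, use part 2. If it is $\Delta^{\rm fix}$ and $a>0$, use proposition 3. If $a=0$, then $\Delta^{\rm fix}\le(1+o(1))\Delta^{\rm cue}$, and part 2 applies again.

For large $C$, ages with $\Delta_p\le Y/(Cn)$ have $P^{(p)}(v)\le N^{-1/C'}$ for some constant $C'$. This follows from Chernoff's bound for $m$ and proposition 1 for one selective neuron. These ages contribute $o(f^{-2})$. The other ages number $O(f^{-2}\log(2+n/Y))$, and dominated convergence completes the proof. ∎

For example, take $f=n_0\log N/N$ and $\Theta=\vartheta n$ with $\vartheta>0$. Replace $w$ and $\pi_0$ by their limits, and fix $\eta\in(w,1)$. The threshold is safe if $n_0s\,\mathrm{KL}(\eta+\vartheta/s,w)>1$ for $0<s\le v_+$. In that case
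$$\lim_{N\to\infty}\frac{\mathcal C\log^2N}{N^2}=\frac{1}{n_0^2(q_+\mathsf EV^2+\kappa)}\int\log_+\frac{c\pi_0q_+(1-\epsilon_+)v}{\vartheta+(\eta-w)\big((1-\epsilon_+)v+\epsilon_+\big)}\,\nu(dv).$$

## 5 Discussion

Under our assumptions, a pattern is lost either because it stops being a fixed point or because the cue no longer lifts the selective fields to the threshold. For $f=O(N^{-1/2})$, whichever happens first sets the lifetime. When $a=0$ the cue is the limiting factor, and noise of any fixed level shortens the lifetime by an amount of order $f^{-2}$, provided the clean lifetime is at least of that order. When $a>0$, stability requires a margin of $\sqrt{2\log m}$ standard deviations, and this margin absorbs moderate noise.

Three ranges are not covered. The first is the window $\Delta_p\sim\Delta^{\rm cue}$, when the cue is the limiting factor. The second is that of weak cues when $f\gg N^{-1/2}$ and $\Theta=o(Y)$, as happens with threshold 3.2. There a few selective neurons with unusually strong inputs might restart the activity, and we have not decided whether they do. The third is that of coding levels of order $1/\log^3N$ and above. Our results are also asymptotic, and they give no numerical error bound for a network of a given size.

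## Appendix: Proofs

We use two published estimates. Suppose a martingale has increments bounded by $\ell$ and conditional variances summing to at most $v$. Freedman (1975) bounds the probability that it moves by more than $y$ by
$$2\exp\{-y^2/(2v+2\ell y)\}.\tag{A.1}$$
Next, let $X$ have variance 1 and be a finite sum of independent centered variables bounded by $\sigma\le1/2$. Theorems 2.1 and 2.2 of Fan, Grama, and Liu (2013) give, for $0\le x\le1/(C\sigma)$,
$$\big|\log\big(\mathsf P(X>x)/\bar\Phi(x)\big)\big|\le C\big(x^3\sigma+(1+x)\sigma|\log\sigma|\big).\tag{A.2}$$

**Proof of Proposition 1.** Let $U_t$ be $U_{ij}$ with $p$ replaced by $t$. For $t\ne1$,
$$U_t=U_{t-1}+g_t(1-U_{t-1})-l_tU_{t-1},$$
where $g_t=q_+F^{(t)}\xi_i^{(t)}$ and $l_t=q_-F^{(t)}(1-\xi_i^{(t)})$. This is the recursion behind the binomial mixture of Amit and Huang. At $t=1$ the map is deterministic and affine, with slope in $[0,1]$.

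Put $\rho_t=\mathsf EU_t$ and $e_t=U_t-\rho_t$. Since $\mathsf Eg_t=\alpha$ and $\mathsf El_t=\beta$,
$$e_p=\sum_{t\le p,\ t\ne1}\omega_t\big[(g_t-\alpha)(1-U_{t-1})-(l_t-\beta)U_{t-1}\big].\tag{A.3}$$
Here $\omega_t=\lambda^{p-t}$ for $t\ge2$, and for $t\le0$ it is $\lambda^{p-t-1}$ times that slope.

The brackets are martingale differences bounded by $Cf$, with conditional variances at most $Cf^3$. Also $\sum\omega_t\le Cf^{-2}$. Only $y\le1$ matters, so A.1 gives the first claim. The same bound holds for every $e_t$. The proof for $U'_{ij}$ is identical, with $g_t=q_+F^{(t)}\xi_j^{(t)}$ and $l_t=q_-(1-F^{(t)})\xi_j^{(t)}$.

Given $F$ and $\xi_i$, the weights $W_{ij}$ are independent with means $cU_{ij}$. These means depend on $j$ only through whether $j\in A$. Hoeffding's inequality and the first claim now give the second. ∎

**Proof of Proposition 2.** Call an event *negligible* if its probability is $O(N^{-K'})$, where $K'$ can be made as large as we wish by enlarging constants. Let $S'=S\setminus\{i_1,\dots,i_k\}$, and let $\mathcal H$ be generated by $F$ and $\xi_{i_1},\dots,\xi_{i_k}$. Given $\mathcal H$, the columns $(W_{i_rj})_{r\le k}$, $j\in S'$, are independent.

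*Step 1: The law of a column.* Let $q_r^t$ equal $q_+$ if $\xi_{i_r}^{(t)}=1$, and $q_-$ otherwise. Given $\mathcal H$, synapses $r$ and $r'$ of a column are both reset at step $t\ne1$ with probability $F^{(t)}q_r^tq_{r'}^t$. The reset indicators at that step are therefore within total variation $Cf\sum_{r<r'}q_r^tq_{r'}^t$ of independent indicators with the same marginals. At step 1 they are independent.

Each step $t\ne1$ resets a synapse with conditional probability at least $f^2/C$. So only the last $Cf^{-2}\log N$ steps matter, up to an error $N^{-K'}$. Since $\mathsf Eq_r^tq_{r'}^t=O(f^2)$, Chernoff's bound shows that these products sum to $O(\log N)$ over those steps, outside a negligible event.

Proposition 1 controls the marginals. We conclude that, outside a negligible event in $\mathcal H$, every column is within total variation
$$\varepsilon_N=C\sqrt{f\log N}$$
of $k$ independent Bernoulli$(w')$ variables.

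If $a=0$, then $n\varepsilon_N\to0$. As $w'$ is bounded away from 0 and 1, the likelihood ratio of the whole array is $(1+O(\varepsilon_N))^{s}=1+o(1)$. This proves part 1. Assume from now on that $a>0$.

*Step 2: Linearization.* For a nonselective row, the two possible values of $U_{ij}$ differ by at most $q_-$, and we use the value for $j\notin A$. For a selective row we use the value for $j\in A$. In both cases $c\rho_p=w'$. Put
$$L=\sum_{p-N^3<t\le p,\ t\ne1}\omega_t(1-\rho_{t-1})(g_t-\alpha).$$
The terms of A.3 with $t\le p-N^3$ sum to less than any power of $1/N$. The rest of $e_p-L$ is
$$-\sum\omega_te_{t-1}(g_t-\alpha)-\sum\omega_tU_{t-1}(l_t-\beta).$$
Outside a negligible event, all these $e_{t-1}$ are $O(\sqrt{f\log N})$. Truncate them at that level, and note that $l_t=O(f^2)$. Then A.1 gives $e_p-L=O(f\log N)$ outside a negligible event.

The formulas for $\omega_t$ and $\rho_t$ give $\omega_t(1-\rho_{t-1})=\pi_0\lambda^{p-t}+O(Y/n)$. Indeed, the error is $O(\Delta_p)$ for a selective row and $O(f^2)$ for a nonselective one. As $\operatorname{Var}g_t=q_+^2\mathsf EF^3(1+O(f))$, it follows that
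$$\operatorname{Var}L=\gamma\,(1+O(Y/n)).$$

*Step 3: Decoupling.* At each step, the vector of the $k$ variables $g_t$ is within total variation $O(f^2)$ of the product of its marginals. To see this, note that both laws give mass $O(f^2)$ to two or more nonzero coordinates. On the event that only coordinate $r$ is nonzero, their densities with respect to the law of $F^{(t)}$ are $F^{(t)}(1-F^{(t)})^{k-1}$ and $F^{(t)}(1-f)^{k-1}$.

Couple the two laws independently over $t$. This produces independent copies $\tilde L_1,\dots,\tilde L_k$ of $L$. The sum of $\omega_t$ over the steps where the coupling fails has a bounded exponential moment. Hence $L_r-\tilde L_r=O(f\log N)$ outside a negligible event.

Add these variables to $\mathcal H$. By step 1, we can couple the columns, independently given $\mathcal H$, to a Bernoulli$(w')$ array $\tilde W$ independent of $\mathcal H$. Each column disagrees with probability at most $\varepsilon_N$. By A.1, outside a negligible event,
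$$\sum_{j\in S'}\big[(W_{i_rj}-cU_{i_rj})-(\tilde W_{rj}-w')\big]=O\big(\sqrt{n\varepsilon_N\log N}+\log N\big).$$
Thus $H_{i_r}(S)-w's$ differs from
$$X_r=\sum_{j\in S'}(\tilde W_{rj}-w')+cs\tilde L_r$$
by $O(nf\log N+\sqrt{n\varepsilon_N\log N}+\log N)$. This error is $o(R(n)/\sqrt{\log N})$. For the first term use $f\log^3N\to0$, and for the last use $a>0$. For the middle term, either $f\le N^{-1/4}$ or $nf\ge N^{1/2}$.

The $X_r$ are independent. Each is a sum of independent centered variables bounded by $C(1+nf)$, and has variance $R(s)^2(1+O(Y/n))$. Apply A.2 with $\sigma\asymp\sqrt{1/n+f}$. We have $\sigma\log^{3/2}N\to0$ and $Y/n=o(1/\log N)$. A shift of $x$ by $o(1/\sqrt{\log N})$ changes $\bar\Phi(x)$ by a factor $1+o(1)$. Part 2 follows, with negative $x$ handled by taking complements in A.2. ∎

**Proof of Proposition 4.** Let $r_{jt}$ be the probability, given $\mathcal F_D$, that synapse $ij$ is reset at step $t$. Put $G_{jt}=\prod_{t<t'\le p}(1-r_{jt'})$ and $\ell=C(1+nf)\log N$. Let $\Omega_D$ be the event that, for both $i\in A$ and $i\notin A$,
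$$\sum_{j\in D}G_{jt}\xi_j^{(t)}\le\ell\quad(t\le p,\ t\ne1),\qquad |U'_{ij}-\mathsf EU'_{ij}|\le C\sqrt{f\log N}\quad(j\in D).$$
Then $\Omega_B\subset\Omega_D$, and $\Omega_B$ holds with high probability. For the first condition, use Chernoff's bound when $t>p-N^3$, and Markov's inequality with $\mathsf EG_{jt}\le\lambda^{p-t-1}$ for earlier $t$. For the second, use proposition 1. On $\Omega_D$, the conditional mean of $H_i^\circ(D)$ is $O(|D|\sqrt{f\log N})=o(Y)$.

Given $\mathcal F_D$, reveal the connections $\chi_{ij}$ one at a time. Then reveal $\xi_i^{(t)}$ and the coins in order of increasing $t$, taking the coins of step 1 one at a time. In the resulting martingale for $H_i(D)$, the connections and step 1 have increments at most 1 and total variance at most $2|D|$. The increment at a step $t\ne1$ is the conditionally centered version of
$$Z_t=\sum_{j\in D}\chi_{ij}G_{jt}\big(J_{ij}^{(t)}-J_{ij}^{(t-1)}\big).$$
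We have $|Z_t|\le\ell$ and $\mathsf E[Z_t^2\mid\text{past}]\le\ell\sum_jG_{jt}r_{jt}$. The sum $\sum_tG_{jt}r_{jt}$ telescopes and is at most 1. So the total variance is at most $3\ell|D|$. Deviations larger than $|D|$ are impossible, and $Y^2\asymp n\ell$. Hence A.1 gives inequality 4.3.

The fields $H_i(D)$, $i\notin D$, are independent given $\mathcal F_D$. Let $d\ge1$ and $r=\lfloor dN^{-b/2}\rfloor+1$. Consider the event that, for some small $D$ of size $d$, $\Omega_D$ holds and $r$ neurons outside $D$ satisfy $|H_i^\circ(D)|>\zeta Y$. Its probability is at most
$$N^{d+r}2^re^{-rn/(Cd)}.$$
Since $rn/d\ge\max(r,d)N^{b/2}/4$, the sum over $d$ tends to 0. So with high probability every small $D$ has at most $|D|N^{-b/2}$ such neurons outside it.

Finally, split $D$ at random into two parts. If $|H_i^\circ(D)|>2\zeta Y$, one part contributes more than $\zeta Y$ in absolute value. The contributions do not depend on where $i$ is placed, because $W_{ii}=0$. So $i$ lies outside such a part with probability at least $1/2$. Averaging over the split proves the second claim. ∎

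**Proof of Theorem 1.** We first check two side conditions. In part 1,
$$\tau(m)/m\le w+\Delta^{\rm cue}\le w+(1-w)/(1+\epsilon),$$
so proposition 3 applies. It gives the upper bound in equation 4.2.

Next suppose $f=O(N^{-1/2})$, so that $Y\asymp\sqrt{n\log N}$. Take $s=\zeta_0n$ with $\zeta_0$ small and fixed. If $\tau(s)>s$, then $\Theta>(1-\eta)s$, which is at least of order $Y$. Otherwise, safety and the bound $\mathrm{KL}(x,w)\le(x-w)^2/(w(1-w))$ give $\phi(s)\ge\sqrt{\zeta_0}\,Y/C$. But $\phi(s)\le\Theta+C\zeta_0Y$. In both cases $\liminf\Theta/Y>0$.

*Step 1: The reference path.* Let the target $A^*$ be $A$ in part 1 and $\emptyset$ in part 2. Let $Q_u$ start at $S_0$ and give each neuron its target value from its first update on. An update of the actual process is an *error* if it gives the other value. Thus $S_u\triangle Q_u$ is the set of neurons whose latest update was an error.

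Define the margin $M_i(S)=\pm(H_i(S)-\tau(|S|))$, with the plus sign for $i\in A^*$. An error in state $S$ requires $M_i(S)\le0$. Take $\zeta=0$ if $a=0$, and a small $\zeta>0$ otherwise. Put
$$y_i=\zeta Y\quad(i\notin A),\qquad y_i=\zeta(Y+n\Delta_p)\quad(i\in A).$$
Call an update of $i$ at time $u$ *doubtful* if $M_i(Q_{u-})\le5y_i$.

Consider the three sets $A\cap S_0$, $A\setminus S_0$, and $S_0\setminus A$. By the Glivenko–Cantelli theorem, with high probability and uniformly in $u$, the number of neurons not yet updated in each set is $e^{-u}$ times its size, up to $o(n)$. On this event $|Q_u|\le(1+\epsilon_0)\max(m,|S_0|)$. We claim that, given such clocks, for some $b>0$ and all small enough $\zeta$,
$$\mathsf P(M_i(Q_u)\le5y_i)\le\begin{cases}N^{-2b}&\text{if }i\in A,\\ N^{-1+a/2-2b}&\text{if }i\notin A.\end{cases}\tag{A.4}$$

For $i\in A$, the mean of $H_i(Q_u)-\tau(|Q_u|)$ is $\Delta_p|Q_u\cap A|-\phi(|Q_u|)+O(1)$. In part 1, $|Q_u\cap A|$ increases and $|Q_u\setminus A|$ decreases, so $\phi(|Q_u|)/|Q_u\cap A|\le\Delta^{\rm cue}$. The mean is then at least
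$$m_+(\Delta_p-\Delta^{\rm cue})-O(1)\ge(Y+n\Delta_p)/C.$$
In part 2, $n\Delta_p=O(Y)$, and the mean is
$$e^{-u}m_+(\Delta_p-\Delta^{\rm cue})-(1-e^{-u})\Theta+o(Y)\le-Y/C.$$
In both parts, proposition 1 gives A.4.

For $i\notin A$, let $s=|Q_u|$ and fix a small $\zeta_0>0$. Sizes $s\le\zeta_0n$ occur only in part 2. There $\phi(s)\ge\Theta\ge Y/C$ and $R(s)^2\le\zeta_0R(n)^2$, so proposition 1 gives the bound $N^{-2}$. For $s>\zeta_0n$, proposition 2 gives the bound
$$2\exp\{-\Gamma(s)+C\zeta\log N\}+O(N^{-3}),$$
using Chernoff's binomial bound when $a=0$. Safety now gives A.4.

Divide time into *epochs* of length $2\log N$. With high probability, every neuron is updated in each of any fixed number of epochs. In particular, $Q_u=A^*$ after the first.

If $a=0$, then by A.4 there is, with high probability, no doubtful update in the first two epochs. Hence $S_u=Q_u$ throughout them. The second epoch tests every neuron in state $A^*$, so no update changes that state. This proves the theorem for $a=0$.

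Assume now $a>0$, and decrease $b$ so that $b<a/8$. Put
$$T=N^{b/8},\qquad h=\sqrt n\,N^{-b},\qquad d_1=nN^{-b},\qquad d_{k+1}=\max(h,d_kN^{-b/4}).$$
Then $d_{k_0}=h$ for some constant $k_0\ge2$. By A.4 and Markov's inequality, with high probability $[0,T]$ contains at most $d_1$ doubtful updates, and at most $h$ of them are at nonselective neurons.

*Step 2: Comparison of margins.* For the current states $S$ and $Q$, let $D^+=(S\setminus Q)\cap B$ and $D^-=Q\setminus S$. Suppose both are small and $|S\setminus B|\le h$. For $j\ne i$ we have
$$|\mathsf EW_{ij}-\eta|\le CY/n+\Delta_p\mathbf 1_{i\in A}.$$
Also $|W_{ij}-\eta|\le1$ for all $j$, and $h=o(Y)$. Therefore
$$|M_i(S)-M_i(Q)|\le|H_i^\circ(D^+)|+|H_i^\circ(D^-)|+y_i.$$
Call $i$ *exceptional* if either centered field exceeds $2\zeta Y$ in absolute value. Under these size conditions, every error is doubtful or occurs at an exceptional neuron.

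*Step 3: Neurons outside $B$.* For $i\notin B$, run the dynamics with the same clocks and with $i$ held inactive. This process agrees with the actual one until the first error of $i$. It is determined by the clocks, $F$, the other histories, and the coins and connections not involving $i$. Given all of these, $H_i(D)$ has the same law as given $\mathcal F_D$, for each $D\subset B$.

We may thus apply inequality 4.3 to the sets $D^\pm$ of the modified process at each update of $i$, whenever they are small and $\Omega_{D^\pm}$ holds. A union bound costs $4NTe^{-N^b/C}\to0$. So with high probability, no neuron outside $B$ is exceptional at its first error, if that error occurs by time $T$ with $D^\pm$ small.

*Step 4: Neurons inside $B$.* Let $Z_k$ count the updates in $[0,T]$ at which $|D^+|+|D^-|\le4d_k$ and the updated neuron is exceptional. Condition on weights that satisfy the second claim of proposition 4. Such updates then occur at rate at most $8d_kN^{-b/2}$, so the conditional mean of $Z_k$ is at most $8d_kN^{-3b/8}$. With high probability, $Z_k\le d_{k+1}$ for all $k\le k_0$.

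On the events obtained so far, we show by induction over updates that two bounds hold up to time $T$. At most $2d_1$ errors occur in $B$, and at most $h$ neurons outside $B$ ever err. While these bounds hold, step 2 applies. An error in $B$ is then doubtful or counted by $Z_1$, which allows at most $d_1+d_2\le2d_1$ of them. The first error of a neuron outside $B$ is doubtful by step 3, which allows at most $h$ such neurons. Hence
$$|S_u\triangle Q_u|\le3d_1\qquad(u\le T),$$
which proves the last assertion of part 1.

*Step 5: Exact convergence.* In part 1, there is nothing more to prove if $m\bar\Phi(z_p)\to\infty$. So pass to a subsequence on which it is bounded. We claim that, with high probability, at most $h$ doubtful updates occur between the end of the first epoch and $T$.

In part 2 there are none, since every margin at $\emptyset$ equals $\Theta>5y_i$. In part 1, the nonselective neurons contribute $o(h)$ on average by A.4. If $n\Delta_p/Y\to\infty$, proposition 1 shows that with high probability no selective neuron has $M_i(A)\le5y_i$. Otherwise we may assume $n\Delta_p=O(Y)$. Since $z_p\ge(1-o(1))\sqrt{2\log m}$, proposition 2 bounds the mean number of such neurons by $N^{C\zeta+o(1)}$. For small $\zeta$ this is at most $N^b$, and $TN^b=o(h)$. The claim follows.

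Let $\mathcal N_k$ be the number of errors in $B$ during epoch $k$. We know that $\mathcal N_1\le2d_1$. Suppose $\mathcal N_{k-1}\le2d_{k-1}$. Every neuron was updated in epoch $k-1$. So during epoch $k$, the quantity $|D^+|+|D^-|$ is at most $\mathcal N_{k-1}$ plus the number of errors in $B$ so far in that epoch. While the latter number is at most $2d_{k-1}$, each new error in $B$ is doubtful or counted by $Z_{k-1}$. Induction over updates gives
$$\mathcal N_k\le h+d_k\le2d_k.$$

At the end of epoch $k_0$, therefore, $|S_u\triangle A^*|\le3h$. Changing one neuron changes a margin by at most 1. If all margins at $A^*$ exceed $3h$, no error can ever occur again, and the state equals $A^*$ from the end of the next epoch on.

In part 2 this condition holds, because $\Theta>3h$. In part 1, $3h=o(R(n)/\sqrt{\log N})$. By proposition 3, the condition then holds with probability $\exp\{-m\bar\Phi(z_p)-N\psi\}+o(1)$, which matches the upper bound. ∎
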